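# A Shapley–Folkman Theorem for Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent random variables, where the density of $X_i$ is $\beta_i$-close to log-concave, and condition them on linear constraints of rank $m$. The standard sampling algorithm takes time exponential in $\beta_1+\dots+\beta_n$. We show that only the sum $B$ of the $m$ largest $\beta_i$ matters. First, the convolution of any number of nearly log-concave densities on $\mathbb R^m$ is midpoint log-concave up to a factor $e^{B}$, and this factor is sharp. This extends Prékopa's theorem and is a Shapley–Folkman theorem for integrals. Second, the constrained distribution can be sampled and integrated in time $e^{O(B)}$ times a polynomial. In particular, priors that are each within a constant factor of log-concave can be sampled in polynomial time under any $O(\log n)$ linear constraints. The exponent is optimal up to a constant factor, unless 3SAT has a subexponential randomized algorithm.

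**Keywords:** sampling, integration, log-concavity, Shapley–Folkman lemma

## 1 Introduction

Suppose a thousand consecutive segments of a genome have been measured separately. Each measurement leaves a distribution for the length of its segment, perhaps with several peaks. We also know a few aggregate facts, such as bounds on the distances between ten landmarks, and we want to sample lengths that agree with these facts. There are a thousand sources of non-convexity here, but they interact through only about ten numbers.

Huang and Kannan [9] asked for necessary and sufficient conditions under which a prior can be sampled efficiently subject to linear constraints. They measured the total deviation of the prior from log-concavity, and showed that under arbitrary constraints independence barely helps. By that measure our example is hopeless, since the total deviation grows linearly with the number of variables. Their hard instances, however, have about as many independent constraints as variables. This leads to the question that we answer: *How much of the non-log-concavity of a product distribution can $m$ constraints exploit?*

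**Log-concavity.** As in [1, 9], a function $F:\mathbb R^d\to[0,\infty)$ is *$\beta$-close to log-concave*, or simply *$\beta$-close*, if
$$F(\lambda x+(1-\lambda)y)\ge e^{-\beta}F(x)^\lambda F(y)^{1-\lambda}$$
for all $x,y$ and $\lambda\in(0,1)$. We call $\beta$ the *defect*. Given defects $\beta_1,\dots,\beta_n$ and an integer $m\ge1$, we write
$$B=\max_{|S|\le m}\ \sum_{i\in S}\beta_i .$$

**Model and definition.** The prior is $F(x)=\prod_i e^{f_i(x_i)}$ on $[0,1]^n$, and need not be normalized. Each $f_i$ is continuous and piecewise linear, with rational breakpoints and values. The defect $\beta_i$ is the largest gap between $f_i$ and its concave envelope. Lipschitz functions given by oracles, as in [9], reduce to this model by interpolation, which does not increase $\beta_i$.

The feasible region $K\subseteq[0,1]^n$ has nonempty interior and is cut out of the cube by any number of rational linear inequalities. We let $m\ge1$ be the rank of their coefficient matrix. The facets of the cube are not counted. We let $N$ be the bit length of the input, so equalities can be modeled by exponentially thin slabs.

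**Problem statement.** SAMPLE$(\epsilon)$ asks for a point whose law is within total variation distance $\epsilon$ of $F$ conditioned on $K$. INTEGRATION$(\epsilon)$ asks for $\int_KF$ within a factor $1+\epsilon$, with probability at least $3/4$.

**Related work.** Log-concave functions can be sampled and integrated in polynomial time [1, 13]. Applegate and Kannan [1] handle defect $\beta$ at an extra cost of $e^{O(\beta)}$, which for a product is $e^{O(\sum_i\beta_i)}$. Huang and Kannan [9] proved hardness for products with total defect $\omega(\log n\log\log n)$.

Several algorithms exploit low rank by discretizing an $m$-dimensional space. They include Dyer's dynamic program for knapsack constraints [7] and the Ising sampler of Koehler, Lee and Risteski [11], both of which incur a factor $n^{O(m)}$. Moitra, Risteski and Rohatgi [16] use a net to sample general priors reweighted by a low-rank log-*convex* function. Convex constraints are not of that form.

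For a flat prior on the orthant, Barvinok and Rudelson [4] showed that the maximum entropy estimate of Barvinok and Hartigan [3] gives the volume of a section of codimension $m$ within a factor $2^{O(m)}$. Menz and Otto [15] proved logarithmic Sobolev inequalities for identically distributed perturbations of strictly log-concave variables, conditioned on their sum.

The parameter $B$ comes from optimization. By the Shapley–Folkman lemma [20], the duality gap of a separable problem with $m$ constraints is bounded by the non-convexity of about $m$ of its terms, as Aubin and Ekeland showed [2]. We are not aware of an earlier counterpart for integration or sampling.

**Our results.** Prékopa's theorem [17] says that convolution preserves log-concavity. Its usual proof shows that defects at most add. We prove that on $\mathbb R^m$ only the $m$ largest defects add: the convolution has midpoint defect at most $B$, which is sharp, and is $2B$-close to log-concave. On the line, for example, a sum of any number of independent $\beta$-close variables is $2\beta$-close. (Section 3)

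Next, we solve SAMPLE and INTEGRATION in time $e^{O(B)}$ times a polynomial. For constant defects this is $2^{O(m)}\mathrm{poly}(N)$, in place of the factors $2^{O(n)}$ and $n^{O(m)}$ above. It is also polynomial for every $m$ when each defect is $O(\log N/m)$. The main tool is a replacement principle, which substitutes log-concave variables for all $n$ variables at the price of only $O(m)$ of them. A short reduction shows that time $e^{o(B)}\mathrm{poly}(N)$ would give a subexponential algorithm for 3SAT. (Section 4)

## 2 Warm-up: Maximization

We first recall why only $m$ defects matter when we maximize instead of integrating. The following is a special case of the Shapley–Folkman argument.

**Lemma 1.** *Let $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ be even, with $e^{f_i}$ being $\beta_i$-close. For any $x_1,\dots,x_n\in\mathbb R^m$ there are $x_1',\dots,x_n'$ with $\sum_ix_i'=0$ and $\sum_if_i(x_i')\ge\sum_if_i(x_i)-B$.*

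*Proof.* Take a vertex $\lambda$ of the nonempty polytope $\{\lambda\in[-1,1]^n:\sum_i\lambda_ix_i=0\}$, and let $x_i'=\lambda_ix_i$. All but at most $m$ of the $\lambda_i$ are $\pm1$, and for these $f_i(x_i')=f_i(x_i)$. Every other $x_i'$ lies between $x_i$ and $-x_i$, so $f_i(x_i')\ge f_i(x_i)-\beta_i$. ∎

## 3 Convolutions

**Theorem 1.** *Let $F_1,\dots,F_n$ be probability densities on $\mathbb R^m$, where $F_i$ is $\beta_i$-close to log-concave. Then $p=F_1*\dots*F_n$ satisfies*
$$p\Big(\frac{x+y}2\Big)\ge e^{-B}\sqrt{p(x)p(y)}\qquad\text{for all }x,y,\tag{1}$$
*and $p$ is $2B$-close to log-concave.*

The constant in (1) is sharp. Indeed, let the $m$ summands with the largest defects concentrate near different coordinate axes, and let the others concentrate near the origin. In the limit $p$ is a product of $m$ one-dimensional densities, whose midpoint defects add.

**High-level sketch of our approach.** Lemma 1 supplies one good choice of signs out of $2^n$. Applied to an integral, it therefore seems to lose a factor exponential in $n$. To remove this loss we use the classical substitution $(x,x')=(s+d,s-d)$ for two copies of an integral (see, e.g., [12]). It bounds our loss by the square root of the loss in a problem with doubled defects. After $k$ repetitions, the term $2^kB$ is divided by $2^k$, and all other errors disappear in the limit.

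We write $\|F\|=\sup F$. Integrating the midpoint inequality over $y$ gives the following fact.

**Fact 1.** *A probability density $F$ on $\mathbb R^m$ with midpoint defect at most $\beta$ satisfies $\|F\|^{1/2}\int\sqrt F\le2^me^\beta$. In particular, it is bounded.*

**Some notation.** Assume $n\ge2$, since $n=1$ is trivial. Fix $L,c>0$ and $z\in\mathbb R^m$. Let $\mathcal C_i$ be the class of $C^2$ functions $f:\mathbb R^m\to\mathbb R$ whose Hessian has operator norm at most $L$, and for which $e^{f(x)+c|x|^2}$ is $\beta_i$-close. If $f\in\mathcal C_i$, then $e^f$ is $\beta_i$-close. Moreover, for every $s$ the even function
$$f^s(d)=\tfrac12\big(f(s+d)+f(s-d)\big)$$
belongs to $\mathcal C_i$, by the parallelogram identity.

For $t\ge1$ let $P_t=e^{tf_1}*\dots*e^{tf_n}$. Define $\Delta(t)$ to be the supremum of $\log(P_t(z)/P_t(0))$ over all choices of *even* functions $f_i\in\mathcal C_i$.

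**Lemma 2.** *We have $\Delta(t)\le tB+O(1+\log t)$, where the implied constant depends only on $n,m,L,c,z$ and the $\beta_i$.*

*Proof.* Let $f_i\in\mathcal C_i$ be even, and normalize $f_i(0)=0$. Then
$$-L|x|^2/2\le f_i(x)\le\beta_i-c|x|^2 .$$
Let $M(u)$ be the maximum of $\Phi=\sum_if_i(x_i)$ subject to $\sum_ix_i=u$. The displayed bounds give $M(z)\ge-L|z|^2/2$ and $P_1(z)=O(1)$. Hence
$$P_t(z)\le e^{(t-1)M(z)}P_1(z)=O(e^{tM(z)}).$$

At a maximizer $x^*$ on the subspace $\sum_ix_i=0$, the gradient along that subspace vanishes. So $\Phi(x^*+v)\ge M(0)-L|v|^2/2$ for $v$ in the subspace, and
$$P_t(0)=\Omega\big(t^{-m(n-1)/2}e^{tM(0)}\big).$$
Finally, $M(z)-M(0)\le B$ by Lemma 1. ∎

**Lemma 3.** *For all $f_i\in\mathcal C_i$ and all $u$, we have $P_t(u+z)P_t(u-z)\le e^{\Delta(2t)}P_t(u)^2$. Consequently, $\Delta(t)\le\Delta(2t)/2$.*

*Proof.* Write the two factors as integrals over $\sum_ix_i=u+z$ and $\sum_ix_i'=u-z$, using the first $n-1$ vectors as coordinates. Substituting $x_i=s_i+d_i$ and $x_i'=s_i-d_i$ gives
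$$P_t(u+z)P_t(u-z)=2^{m(n-1)}\int_{\sum_is_i=u}\big(e^{2tf_1^{s_1}}*\dots*e^{2tf_n^{s_n}}\big)(z)\,ds .$$
The same identity with $0$ in place of $z$ expresses $P_t(u)^2$. The ratio of the two integrands is at most $e^{\Delta(2t)}$, which proves the first claim. For the second, take even $f_i$ and $u=0$. ∎

*Proof (of Theorem 1).* The two lemmas give $\Delta(2)\le2^{1-k}\Delta(2^k)\le2B+O(k2^{-k})$ for all $k\ge1$. Thus $\Delta(2)\le2B$ for every $z$. Lemma 3 with $t=1$ now proves (1) whenever $\log F_i\in\mathcal C_i$ for all $i$.

In that case consider the continuous function
$$\phi(\lambda)=\log p(\lambda x+(1-\lambda)y)-\lambda\log p(x)-(1-\lambda)\log p(y)$$
on $[0,1]$. By symmetry, assume that it is minimized at some $\lambda_0\le1/2$. By (1), $\phi(\lambda_0)\ge\phi(2\lambda_0)/2-B\ge\phi(\lambda_0)/2-B$. So $\phi\ge-2B$.

For general $F_i$, let $\gamma_j$ be the centered Gaussian density with covariance $I/j$, and put
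$$F_{i,j}(x)=e^{-|x|^2/j}\big((F_i\mathbf 1_{\{|\cdot|\le j\}})*\gamma_j\big)(x).$$
The Prékopa–Leindler inequality (see [6]) shows that the second factor is $\beta_i$-close. For large $j$ it is the Gaussian smoothing of a nonzero compactly supported function, so its logarithm has bounded Hessian. Thus $\log F_{i,j}\in\mathcal C_i$ for suitable $L$ and $c$.

The $F_{i,j}$ converge to $F_i$ in $L^1$, and are uniformly bounded by Fact 1. Since $n\ge2$, their convolutions converge uniformly to $p$. Both inequalities pass to the limit. ∎

## 4 Product Distributions

**Theorem 2.** *SAMPLE$(\epsilon)$ can be solved in time $e^{O(B)}\mathrm{poly}(N,\log(1/\epsilon))$, and INTEGRATION$(\epsilon)$ in time $e^{O(B)}\mathrm{poly}(N,1/\epsilon)$.*

**Main idea.** By a method of Sinclair and Jerrum [19], it is enough to estimate the mass of every sub-box within a factor $e^{O(B)}$. As in [3], we first tilt the prior exponentially so that its mean lies at the point that dominates the integral. We then replace every variable by a log-concave variable *with the same mean*. The resulting integral can be estimated in polynomial time. Most of the work is to show that these $n$ replacements cost only $e^{O(B)}$.

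**Some notation.** From now on $C$ and $c$ denote positive absolute constants that may change from line to line. A *tilt* of a density $G$ on $\mathbb R$ is a probability density proportional to $G(t)e^{\eta t}$.

A probability density is a *$\beta$-perturbation* of $G$ if it equals $Ge^h$, where $G$ is a log-concave probability density on a compact interval and $\sup h-\inf h\le\beta$. It is then $\beta$-close, and lies between $e^{-\beta}G$ and $e^\beta G$. A tilt of a $\beta$-perturbation is again a $\beta$-perturbation.

The *surrogate* of a $\beta$-perturbation of $G$ is the following log-concave density:

- if $\beta\le\beta_*$, the tilt of $G$ that has the same mean as the perturbation;
- if $\beta>\beta_*$, the translate of $G$ that has the same mean as the perturbation.

The absolute constant $\beta_*\in(0,1)$ is fixed in Section 4.2.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent, with densities that are $\beta$-perturbations, and let $Y_1,\dots,Y_n$ be independent with the surrogate densities. Let $A$ be any $m\times n$ matrix. Let $w:\mathbb R^m\to(0,\infty)$ be continuous, with $w(\lambda y)\ge w(y)$ for all $y$ and $\lambda\in[0,1]$. Then*
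$$\big|\log\mathbf E\,w(A(X-\mathbf EX))-\log\mathbf E\,w(A(Y-\mathbf EY))\big|\le Cm\beta .$$

To prove this, assume $\mathbf EX=\mathbf EY=0$. Let $a_1,\dots,a_n$ be the columns of $A$, and let $Z$ be an independent standard Gaussian in $\mathbb R^m$. For $\sigma>0$, let $p$ and $q$ be the densities of $S=AX+\sigma Z$ and $AY+\sigma Z$. It suffices to compare $\int wp$ with $\int wq$ uniformly in $\sigma$, and then let $\sigma\to0$.

We use the following theorem of Rudelson and Vershynin [18, Theorem 1.1]: if independent real variables have densities at most $\kappa$, then every $m$-dimensional orthogonal projection of their vector has density at most $(C\kappa)^m$. A linear change of variables gives the first part of the next fact. The second part holds because Gaussians maximize entropy.

**Fact 2.** *If $U_i$ are independent with densities at most $\kappa/s_i$, where $\kappa\ge1$, then the density of $\sum_iU_ia_i+\sigma Z$ is at most*
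$$(C\kappa)^m\det\Big(\sum_is_i^2a_ia_i^{\mathsf T}+\sigma^2I\Big)^{-1/2}.$$
*Every density on $\mathbb R^m$ with covariance $\Sigma$ has supremum at least $(2\pi e)^{-m/2}(\det\Sigma)^{-1/2}$.*

**Fact 3.** *Let $G$ be a log-concave density on $\mathbb R$ with mean $0$ and variance $1$, and let $\rho(t)=1+|t|$. Then $G(t)\le\min(1,Ce^{-c|t|})$, and $G\ge c$ on $[-c,c]$. Also $\int_t^\infty\rho G\le C\rho(t)G(t)$ for $t\ge0$, and symmetrically for $t\le0$.*

The pointwise bounds are standard (see [14]). For the last claim, let $\bar G(t)=\int_t^\infty G$. The hazard rate $G/\bar G$ is nondecreasing, so $\bar G\le CG$ on $[0,\infty)$. Now use $\int_t^\infty\rho G=\rho(t)\bar G(t)+\int_t^\infty\bar G$.

### 4.1 Large Defects

Let $b=m(1+\beta)$. When $\beta>\beta_*$, we can afford errors of the form $e^{Cb}$. Lemmas 4 and 5 hold for every $\beta\ge0$, so they apply to $q$ as well as to $p$.

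Divide the Gaussian noise equally among the summands $X_ia_i$. By the Prékopa–Leindler inequality, each noisy summand has a $\beta$-close density on $\mathbb R^m$. Theorem 1 and Fact 1 give
$$\sqrt{p(x)p(y)}\le e^{m\beta}p\Big(\frac{x+y}2\Big),\qquad\int\sqrt p\le e^{Cb}\|p\|^{-1/2}.\tag{2}$$
If $s_i^2=\mathrm{Var}\,X_i$, then the density of $X_i$ is at most $e^{3\beta/2}/s_i$ by Fact 3. With $D=(\det\mathrm{Cov}\,S)^{1/2}$, Fact 2 gives
$$(2\pi e)^{-m/2}\le D\|p\|\le e^{Cb}.\tag{3}$$

Our first lemma is an analogue of Fradelizi's inequality [8] for log-concave densities.

**Lemma 4.** *We have $p(\mathbf ES)\ge e^{-Cb}\|p\|$.*

*Proof.* We may assume $\mathbf ES=0$. Let $p_k$ be the density of the sum of $k$ independent copies of $S$. It satisfies (2) and (3) with the same $b$, and with $k^{m/2}D$ in place of $D$. By (2) and Cauchy–Schwarz,
$$
\begin{aligned}
p_{2k}(0)=\int p_k(x)p_k(-x)\,dx
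&\le\big(e^{m\beta}p_k(0)\big)^{3/2}\int\big(p_k(x)p_k(-x)\big)^{1/4}dx\\
&\le e^{Cb}p_k(0)^{3/2}\|p_k\|^{-1/2}.
\end{aligned}
$$
Put $u_k=k^{m/2}Dp_k(0)$. By (3), we get $\log u_k\ge\frac23\log u_{2k}-Cb$. Iterating gives $\log u_1\ge(2/3)^j\log u_{2^j}-3Cb$.

The local limit theorem for bounded densities [5, Theorem 19.1] says that $u_k\to(2\pi)^{-m/2}$. Therefore $Dp(0)\ge e^{-3Cb}$, and (3) finishes the proof. ∎

Let $\Lambda_p(\theta)=\log\mathbf Ee^{\theta\cdot S}$ and $I_p(y)=\sup_\theta(\theta\cdot y-\Lambda_p(\theta))$.

**Lemma 5.** *For every $y$,*
$$e^{-Cb-2I_p(y)}\le p(y)/\|p\|\le e^{Cb-2I_p(y/2)} .$$

*Proof.* Because of the Gaussian noise, there is a $\theta$ for which the density proportional to $p(x)e^{\theta\cdot x}$ has mean $y$. This reweighting tilts each $X_i$ and translates $Z$, so Lemma 4 applies to it. Thus $e^{\theta\cdot(x-y)}\le e^{Cb}p(y)/p(x)$ for all $x$, and
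$$e^{-I_p(y)}\le\mathbf Ee^{\theta\cdot(S-y)/2}\le e^{Cb}\sqrt{p(y)}\int\sqrt p .$$
The lower bound follows from (2).

For the upper bound, take any $\theta$. Using (2) and $\sqrt{p(x)}\ge p(x)/\sqrt{\|p\|}$,
$$
\begin{aligned}
e^{\Lambda_p(\theta)}&=2^{-m}\int e^{\theta\cdot(x+y)/2}\,p\Big(\frac{x+y}2\Big)dx\\
&\ge e^{-Cb}e^{\theta\cdot y/2}\sqrt{p(y)/\|p\|}\ \mathbf Ee^{\theta\cdot S/2}.
\end{aligned}
$$
The last expectation is at least $1$, since $\mathbf ES=0$. Now optimize over $\theta$. ∎

**Lemma 6.** *Let $U,V$ be bounded real variables with densities satisfying $F_U\le MF_V$, where $M\ge2$. Then $\mathbf Ee^{\theta(U-\mathbf EU)}\le\mathbf Ee^{3M^2\theta(V-\mathbf EV)}$ for all $\theta\in\mathbb R$.*

*Proof.* Translate both variables so that $\mathbf EV=0$. The function $\psi(t)=e^{\theta t}-1-\theta t$ is convex and nonnegative, and $\psi(Rt)\ge R\psi(t)$ for $R\ge1$. Let $V'$ have density $(MF_V-F_U)/(M-1)\le2F_V$. Then $-\mathbf EU=(M-1)\mathbf EV'$, so Jensen's inequality gives $\psi(-2\mathbf EU)\le2\mathbf E\psi(2MV)$. Hence
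$$
\begin{aligned}
\mathbf E\psi(U-\mathbf EU)&\le M\,\mathbf E\psi(V-\mathbf EU)\le\tfrac M2\big(\mathbf E\psi(2V)+\psi(-2\mathbf EU)\big)\\
&\le\tfrac{3M}2\mathbf E\psi(2MV)\le\mathbf E\psi(3M^2V).
\end{aligned}
$$
The linear terms on both sides have mean zero. ∎

*Proof (of Theorem 3 when $\beta>\beta_*$).* Apply Lemma 6 to every coordinate, with $M=2e^\beta$, and let $R=3M^2$. We obtain $\Lambda_p(\theta)\le\Lambda_q(R\theta)$, and so $I_p(y)\ge I_q(y/R)$. The variances of $X_i$ and $Y_i$ agree within a factor $e^\beta$, so (3) gives $\|p\|\le e^{Cb}\|q\|$. Lemma 5 now yields
$$p(y)\le e^{Cb}q\big(y/(2R)\big).$$
Since $w(y)\le w(y/(2R))$, we get $\int wp\le e^{Cb}(2R)^m\int wq$. The same argument applies with $p$ and $q$ exchanged. Finally, $b$ and $m\log(2R)$ are both $O(m\beta)$. ∎

### 4.2 Small Defects

For small $\beta$ we cannot afford even a factor $2^m$. In the spirit of Lindeberg's method, we deform the $Y_i$ into the $X_i$ and bound the derivative. Because means are preserved, coordinate $i$ contributes only to the extent that the constraints reweight it in a non-affine way. The next two lemmas show that, for log-concave variables, these contributions add up to about $m$.

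Let $G$ be a log-concave density on a compact interval, with mean $\mu$ and variance $s^2$. Put $\rho(t)=1+|t-\mu|/s$. Call a function $j$ *admissible for $G$* if
$$|j|\le\rho G,\qquad\int j(t)\,dt=\int t\,j(t)\,dt=0 .$$

**Lemma 7.** *Let $g$ be smooth, positive and log-concave on $\mathbb R$, and suppose that $\nu=gG$ is a probability density. Put*
$$\delta=\int\rho\,|g-1|\,G,\qquad\kappa=\mathrm{Cov}_\nu\big(t,-(\log g)'(t)\big)\ge0 .$$
*Then $|\int jg|\le C(\kappa+\min(\delta,\delta^2))$ for every admissible $j$.*

*Proof.* The statement is affine invariant, so take $\mu=0$ and $s=1$. We always have $|\int jg|=|\int j(g-1)|\le\delta$. Thus we may assume that $\delta$ is below a small absolute constant.

Let $z$ be the mean of $\nu$, so that $|z|\le\delta$. Put $\omega=(\log g)'(z)$ and $r=\omega-(\log g)'$. Then $r$ is nondecreasing, $r(z)=0$, and $\kappa=\mathbf E_\nu[|t-z|\,|r|]$. On each side of $z$, the functions $|t-z|$ and $|r|$ are monotone in the same direction, hence positively correlated. Each side carries half of $\mathbf E_\nu|t-z|$, so
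$$\kappa\ge\tfrac12\,\mathbf E_\nu|t-z|\ \mathbf E_\nu|r| .$$
Since $G\le1$, we have $\mathbf E_\nu|t-z|\ge1/4-\delta$. Together with $\rho\le2+|t-z|$, this gives
$$\mathbf E_\nu[\rho|r|]\le C\kappa.\tag{4}$$

Next we bound $\omega$. By Fact 3, there is a fixed smooth probability density $\chi$, supported near $0$, with $\chi,|\chi'|\le CG$. From $\omega g=g'+rg$ we get
$$\omega\int\chi g=-\int\chi'(g-1)+\int\chi rg .$$
As $\int\chi g\ge1-C\delta\ge1/2$, it follows that $|\omega|\le C(\delta+\kappa)$.

Finally, let $J(t)=\int_t^\infty j$. Admissibility and Fact 3 give $\int J=0$ and $|J|\le C\rho G$. Therefore
$$\Big|\int jg\Big|=\Big|\int Jg'\Big|=\Big|\omega\int J(g-1)-\int Jrg\Big|\le C|\omega|\delta+C\kappa\le C(\delta^2+\kappa),$$
where we used (4). ∎

**Lemma 8.** *Let $V_i$, $i\in T$, be independent with log-concave densities $G_i$ on compact intervals, and let $j_i$ be admissible for $G_i$. Let $q_T$ be the density of $\sum_{i\in T}V_ia_i+\sigma Z$. Then for every $u$,*
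$$\sum_{i\in T}\Big|\int j_i(t)\,q_{T\setminus\{i\}}(u-ta_i)\,dt\Big|\le Cq_T(u)\Big(m+\log\frac{\|q_T\|}{q_T(u)}\Big).$$

*Proof.* Put $W=\sum_{i\in T}V_ia_i$, and let $\nu$ be the law of $(V_i)$ given $W+\sigma Z=u$. Its $i$-th marginal is $g_iG_i$, where
$$g_i(t)=q_{T\setminus\{i\}}(u-ta_i)/q_T(u)$$
is smooth, positive and log-concave. Define $\rho_i,\delta_i,\kappa_i$ as above. By Lemma 7, it suffices to bound $\sum_i\kappa_i$ and $\sum_i\min(\delta_i,\delta_i^2)$.

Differentiating the Gaussian density gives $-(\log g_i)'(t)=\sigma^{-2}\mathbf E_\nu[a_i\cdot(W-u)\mid V_i=t]$. Hence
$$\sum_i\kappa_i=\sigma^{-2}\,\mathrm{tr}\,\mathrm{Cov}_\nu(W)\le m .$$
The last step is the Brascamp–Lieb inequality [6]. Under $\nu$, the law of $W$ is a log-concave measure reweighted by $e^{-|W-u|^2/2\sigma^2}$, so its covariance is at most $\sigma^2I$.

For the second sum, consider the test functions
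$$\varphi_i=c_0\min(\delta_i,1)\,\rho_i\,\mathrm{sign}(g_i-1),$$
where $c_0$ is a small absolute constant. They satisfy $\mathbf E_\nu\varphi_i-\mathbf E_{G_i}\varphi_i=c_0\min(\delta_i,\delta_i^2)$. The exponential tails in Fact 3 give
$$\log\mathbf E_{G_i}e^{\varphi_i}\le\mathbf E_{G_i}\varphi_i+Cc_0^2\min(\delta_i,1)^2 .$$
They also show that the density proportional to $G_ie^{\varphi_i}$ is at most $C/\sqrt{\mathrm{Var}\,V_i}$.

Define $\tilde q$ like $q_T$, but using these reweighted densities. The two parts of Fact 2 give $\|\tilde q\|\le C^m\|q_T\|$. For small enough $c_0$, Jensen's inequality yields
$$
\begin{aligned}
\frac{c_0}2\sum_i\min(\delta_i,\delta_i^2)
&\le\log\mathbf E_\nu e^{\sum_i\varphi_i(V_i)}-\sum_i\log\mathbf E_{G_i}e^{\varphi_i}\\
&=\log\frac{\tilde q(u)}{q_T(u)}\le Cm+\log\frac{\|q_T\|}{q_T(u)} .
\end{aligned}
$$
This bounds the second sum. ∎

During the deformation the variables are not log-concave. However, each is a mixture with a log-concave component of weight $1/4$, and this is enough to apply Lemma 8.

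**Lemma 9.** *Suppose $\beta\le1$ and the surrogates are tilts. There is an absolute constant $C_0\ge1$ such that, for every $y$,*
$$|\log p(y)-\log q(y)|\le C_0\beta H(y),\qquad\text{where }H(y)=m+\log\frac{\|q\|}{q(y)} .$$

*Proof.* Write the density of $X_i$ as $G_ie^{h_i}$. For $\lambda\in[0,1]$, define probability densities
$$F_i^\lambda\propto G_ie^{\lambda h_i+\eta_i(\lambda)t},\qquad G_i^\lambda\propto G_ie^{\eta_i(\lambda)t},$$
where $\eta_i(\lambda)$ is chosen so that $F_i^\lambda$ has mean zero. It is smooth in $\lambda$ by the implicit function theorem. Then $F_i^0$ is the density of $Y_i$, $F_i^1$ is that of $X_i$, and $G_i^\lambda/e\le F_i^\lambda\le eG_i^\lambda$. Let $p_\lambda$ be the density of the corresponding noisy sum, so that $p_0=q$ and $p_1=p$.

Since mass and mean are preserved, $\partial_\lambda F_i^\lambda=k_iF_i^\lambda$, where $k_i$ is $h_i$ minus its projection onto the affine functions in $L^2(F_i^\lambda)$. If $s_i^2$ is the variance of $F_i^\lambda$, then $|k_i(t)|\le\beta(1+|t|/s_i)$. The density $G_i^\lambda$ has mean $O(s_i)$ and variance $\Theta(s_i^2)$. Thus $\partial_\lambda F_i^\lambda$ is $C\beta$ times a function admissible for $G_i^\lambda$.

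In particular $|\partial_\lambda s_i^2|\le C\beta s_i^2$, so all variances along the path are within constant factors of $\mathrm{Var}\,Y_i$. Let $D_0=(\det\mathrm{Cov}(AY+\sigma Z))^{1/2}$. By Fact 2 we can choose an absolute constant $C_1$ such that
$$H_\lambda:=C_1m-\log\big(D_0\,p_\lambda(y)\big)\ge m\qquad\text{for all }\lambda .$$
We claim that $|\partial_\lambda H_\lambda|\le C\beta H_\lambda$.

Fix $\lambda$. Put each index into a random set $T$ independently with probability $1/4$. For $i\in T$, draw $V_i$ from $G_i^\lambda$. For $i\notin T$, draw $U_i$ from the probability density $(4F_i^\lambda-G_i^\lambda)/3$. Let $u=y-\sum_{i\notin T}U_ia_i$. Then
$$p_\lambda(y)=\mathbf E\,q_T(u),\qquad\partial_\lambda p_\lambda(y)=4\,\mathbf E\sum_{i\in T}\int\partial_\lambda F_i^\lambda(t)\,q_{T\setminus\{i\}}(u-ta_i)\,dt .$$
Apply Lemma 8, and then Jensen's inequality with the probability weights $q_T(u)/p_\lambda(y)$. This gives
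$$|\partial_\lambda\log p_\lambda(y)|\le C\beta\bigg(m+2\log\frac{\mathbf E\sqrt{\|q_T\|\,q_T(u)}}{p_\lambda(y)}\bigg).\tag{5}$$

Let $v_T$ be a mode of $q_T$. By log-concavity, the square root in (5) is at most $q_T((u+v_T)/2)$. Given $T$, the expectation of this last quantity is $2^m$ times the density, at $y+v_T$, of
$$\sum_{i\in T}2V_ia_i+\sum_{i\notin T}U_ia_i+2\sigma Z .$$
By Fact 2 it is at most $C^m/D_0$. Substituting into (5) proves the claim.

Grönwall's inequality now gives $|H_1-H_0|\le C\beta H_0$. The second part of Fact 2 gives $H_0\le CH(y)$. ∎

*Proof (of Theorem 3 when $\beta\le\beta_*$).* Set $\beta_*=1/(2C_0)$. Lemma 4 and the log-concavity of $q$ give $\sqrt{\|q\|q(y)}\le e^{Cm}q(y/2)$. Hence
$$\int wq\,e^{H/2}\le e^{Cm}\int w(y/2)\,q(y/2)\,dy=2^me^{Cm}\int wq .$$
Take expectations under the density proportional to $wq$. Since $C_0\beta\le1/2$, Jensen's inequality gives $\mathbf Ee^{C_0\beta H}\le e^{Cm\beta}$, and then $\mathbf Ee^{-C_0\beta H}\ge e^{-Cm\beta}$. By Lemma 9, the ratio $\int wp/\int wq$ lies between these two expectations. ∎

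### 4.3 The Algorithm

In this section "poly" means $\mathrm{poly}(N,\log(1/\epsilon))$. We first replace $K$ by a steep penalty, then estimate the masses of boxes, and finally turn these estimates into samples.

**The penalty.** Write the constraints as $c_j\cdot x\le d_j$ with $c_j\ne0$, and let
$$V(x)=\gamma\max\big(0,\ \max_j(c_j\cdot x-d_j)\big).$$
This convex function depends only on $Ax$, where the $m$ rows of $A$ span the $c_j$.

Some $x_0\in K$ has slack at least $r=2^{-\mathrm{poly}}$ in every constraint. Let $\alpha\le2^{\mathrm{poly}}$ bound the slopes of the $f_i$. Let $K_t$ be the set of points of the cube that violate no constraint by more than $t$. Contracting toward $x_0$ by the factor $1+t/r$ maps $K_t$ into $K$, and moves each coordinate by at most $t/r$. So $\int_{K_t}F\le e^{n(1+\alpha)t/r}\int_KF$. Taking $\gamma=20n(1+\alpha)/(r\epsilon)$, we get
$$\int_KF\le\int_{[0,1]^n}e^{-V}F=\int_0^\infty\gamma e^{-\gamma t}\int_{K_t}F\,dt\le\Big(1+\frac\epsilon{10}\Big)\int_KF .$$
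It is therefore enough to sample and integrate the measure $\mu=e^{-V}F\,dx$. Note that $V$ has a Lipschitz constant $L\le2^{\mathrm{poly}}$.

**Lemma 10.** *Given a dyadic box $Q\subseteq[0,1]^n$ with sides at least $2^{-\mathrm{poly}}$, we can estimate $\mu(Q)$ within a factor $\Gamma=4e^{CB}$, with failure probability $\delta$, in time $\mathrm{poly}\cdot\log(1/\delta)$.*

*Proof.* Restrict each $f_i$ to the $i$-th side of $Q$. This does not increase its defect. For the $m$ indices with the largest $\beta_i$, replace $f_i$ by its concave envelope, which changes $\mu(Q)$ by a factor of at most $e^B$. After normalization, every $e^{f_i}$ is now a $\beta$-perturbation of its log-concave envelope, with $\beta=B/m$.

Let $\Lambda_i(\tau)=\log\int e^{f_i(t)+\tau t}dt$, and let $\Lambda_i^*$ be its Legendre transform. Let $z$ minimize the convex function
$$V(z)+\sum_i\Lambda_i^*(z_i).\tag{6}$$
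This function tends to infinity at the boundary of $Q$, so $z$ is interior. Put $\tau_i=(\Lambda_i^*)'(z_i)$. Optimality says that $-\tau$ is a subgradient of $V$ at $z$. In particular, $\tau$ lies in the row space of $A$.

Let $X_i$ have density $e^{f_i(t)+\tau_it-\Lambda_i(\tau_i)}$. Then $\mathbf EX=z$, and the modified mass of $Q$ equals
$$e^{\sum_i\Lambda_i(\tau_i)}\ \mathbf E\,e^{-V(X)-\tau\cdot X}.\tag{7}$$
The function $e^{-V(x)-\tau\cdot x}$ is log-concave, depends only on $Ax$, and is maximized at $z$. So it has the form $w(A(x-z))$, with $w$ as in Theorem 3. Replacing $X$ in (7) by its surrogate $Y$ therefore changes the value by a factor of at most $e^{Cm\beta}=e^{CB}$.

The new expectation is the integral of an explicit log-concave function over a box. Its logarithm is $2^{\mathrm{poly}}$-Lipschitz, so the algorithms of [13] estimate it within a factor $2$ in the stated time.

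It remains to check that finite precision suffices. We have $|\tau_i|\le L$. Tilts with parameters at most $2^{\mathrm{poly}}$ have densities at most $2^{\mathrm{poly}}$, and hence variances in $[2^{-\mathrm{poly}},1]$. Thus bisection converts between means and tilt parameters to any accuracy $2^{-\mathrm{poly}}$.

On the box $\prod_i[\Lambda_i'(-L-1),\Lambda_i'(L+1)]$, the function (6) is strongly convex and $2^{\mathrm{poly}}$-Lipschitz. So the ellipsoid method finds $z$ and $\tau$ to any such accuracy. The additional tilt that defines a surrogate is at most $2\alpha$ in absolute value, because $f_i$ differs from its envelope by a $2\alpha$-Lipschitz function. Finally, the logarithm of the surrogate version of (7) is $2^{\mathrm{poly}}$-Lipschitz in all the tilts and translations. Polynomially many bits therefore keep the numerical error below another factor $2$. ∎

*Proof (of Theorem 2).* We use the tree walk of [19]. Bisect the cube along each coordinate in turn, obtaining a binary tree of boxes. Choose its depth $d=\mathrm{poly}$ so that $e^{-V}F$ varies by a factor of at most $1+\epsilon/(100d)$ on each leaf.

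Give the edge above a leaf a weight equal to the leaf's volume times the value of $e^{-V}F$ at its center. Give the edge above any other box $Q$ the estimate of Lemma 10, with $\delta=\epsilon2^{-d}/(100d)$. Weights are stored as logarithms, computed on first use, and then remembered. For the analysis we may regard them as drawn in advance. Except with probability $\epsilon/(50d)$, all of them are accurate within the factor $\Gamma$.

Consider the lazy random walk on this weighted tree. The total weighted degree of the subtree at $Q$ is at most $2d\Gamma\mu(Q)$, while the edge above $Q$ has weight at least $\mu(Q)/\Gamma$. Given any cut, apply this to the top box of each component of the side that misses the root. It follows that the conductance is at least $1/(4d\Gamma^2)$.

The root and the set of leaves each have stationary probability at least $1/(2d\Gamma^2)$. By the conductance bound of [19], after $O(d^2\Gamma^4\log(d\Gamma/\epsilon'))$ steps from the root the walk is within distance $\epsilon'$ of stationarity. Take $\epsilon'=c\epsilon/(d^2\Gamma^2)$. Repeat the walk, at most $O(d\Gamma^2\log(d/\epsilon))$ times, until it ends at a leaf, and output a uniform point of that leaf. Stationary probabilities of leaves are proportional to their weights, so the output is within distance $\epsilon/(10d)$ of normalized $\mu$. This solves SAMPLE.

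The same sampler works in every subtree. To integrate, descend from the root, each time entering the child that receives most of $\mathrm{poly}(d/\epsilon)$ samples. With high probability, each such child has at least a third of its parent's mass, and the samples estimate this ratio with relative error $O(\epsilon/d)$. Divide the weight of the final leaf by the product of the estimated ratios. Rescaling $\epsilon$ by a constant solves INTEGRATION. ∎

### 4.4 The Exponent Is Necessary

**Proposition 1.** *Even for $m=1$ and $\epsilon=1/10$, neither problem can be solved in time $e^{o(B)}\mathrm{poly}(N)$, unless 3SAT on $n$ variables has a $2^{o(n)}$ randomized algorithm.*

*Proof.* By the sparsification lemma [10] and the textbook reduction, it suffices to solve SUBSET SUM in time $2^{o(n)}$ for positive integers $a_1,\dots,a_n$ with $O(n)$ bits each and a target $0\le t\le\sum_ia_i$.

Let $\eta=1/(8\sum_ia_i)$ and $\beta=\lceil\log(10n5^n/\eta)\rceil=O(n)$. Let each $f_i$ be $0$ within distance $\eta$ of $\{0,1\}$, equal to $-\beta$ at distance at least $2\eta$, and linear in between. Let $K=\{x\in[0,1]^n:|a\cdot x-t|\le1/2\}$. Then $m=1$ and $B=\beta$.

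A point of $K$ whose coordinates are all within $2\eta$ of $\{0,1\}$ rounds to a solution. All remaining points have total mass at most $ne^{-\beta}(5\eta)^{n-1}\le\eta^n/10$. Each solution contributes mass at least $\eta^n$. So the integral decides the instance, and if a solution exists, a sample rounds to one with probability at least $4/5$. ∎

By padding, $B=O(\log N)$ is thus exactly the range of $B$ in which polynomial time can be guaranteed, under the same assumption. The reduction uses steep slopes. For polynomially bounded slopes, Theorem 2 of [9] gives hardness when $B=\omega(\log n\log\log n)$, since $B\le\sum_i\beta_i$.

## 5 Conclusions and Open Problems

Independence in the prior helps a great deal when the constraints have low rank. Constraints of rank $m$ can exploit only the $m$ largest defects, both in the shape of the distribution and in the cost of sampling it.

We leave three questions open. First, Theorem 1 is sharp at midpoints, but we do not know whether $2B$ can be replaced by $B$ for general convex combinations. Second, Theorem 1 allows vector-valued summands, while we have proved Theorems 2 and 3 only for scalar variables. Third, our algorithm computes a log-concave integral whenever its walk reaches a new box. It would be useful to know whether a plain walk in $K$, such as hit-and-run, also mixes in $e^{O(B)}\mathrm{poly}(N)$ steps after suitable rounding.
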